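\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noend,ruled]{algorithm2e}
\LinesNumbered

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hq}{\mathsf{H}}
\newcommand{\ball}{\mathcal{B}(\mathbf{0},r)}
\newcommand{\define}{\,\widehat{=}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf Discovering Relaxed Lyapunov Functions with $n$ Lie Derivatives\\
and a Constraint of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Lyapunov functions (RLFs) certify asymptotic stability through the
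sign of their first non-vanishing Lie derivative, whose order can be
exponential in the dimension $n$. In this paper we show that, for polynomial
systems with $n\geq2$, Lie derivatives of order at most $n$ suffice to
characterize exactly the instances of a polynomial template that are RLFs in
a ball. For rational input, the characterization is an $\exists\forall$
formula over the reals that can be constructed in polynomial time. It follows
that checking an RLF is $\forall\R$-complete and that deciding whether a
template contains one is $\exists\forall\R$-complete, just as for classical
Lyapunov functions. Furthermore, we give a Monte Carlo algorithm that finds
all RLFs in a template in time $\beta^{O(1)}(nd)^{O(n(t+1))}$, for $t$
parameters, degree $d$ and coefficients of $\beta$ bits.
\end{abstract}

\section{Introduction}

Lyapunov functions are the usual certificates of stability for dynamical and
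hybrid systems. For a polynomial dynamical system (PDS) they can be searched
for symbolically: one fixes a polynomial with unknown coefficients, called a
template, and solves a constraint over the reals. Liu, Zhan and Zhao
\cite{LZZ} extended this approach to \emph{relaxed Lyapunov functions}
(RLFs), for which only the first non-zero Lie derivative at each point has to
be negative. Their main theorem describes all RLFs in a template $p$ by a
formula in the Lie derivatives $L^1p,\dots,L^Np$. Here $N=N_{p,\fb}$ is the
order at which the ideals generated by these derivatives stop growing.

Two difficulties remain. Firstly, the constraint is large, and no better
estimate of $N$ can cure this. Section~\ref{sec:example} gives a quadratic
RLF in $n$ variables whose first $2^{n-1}$ Lie derivatives vanish on a line
through the origin. Secondly, the theorem does not tell us whether RLFs are
inherently harder to find than classical Lyapunov functions, whose
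constraint is short.

In this paper we resolve both difficulties. For $n\geq2$ we prove the
following.
\begin{itemize}
\item The RLFs in a template are characterized exactly by a formula that uses
no Lie derivative beyond $L^np$. For rational input it can be written in
$\exists\forall$ form in polynomial time, with no ideal computation
(Theorem~\ref{thm:main}).
\item Checking a polynomial RLF is $\forall\R$-complete, and deciding whether
a template contains an RLF is $\exists\forall\R$-complete. Both problems are
polynomial-time equivalent to their classical counterparts
(Theorem~\ref{thm:complexity}).
\item For $t$ parameters, degree $d$ and bit size $\beta$, all RLFs in a
template can be computed in time $\beta^{O(1)}(nd)^{O(n(t+1))}$, with error
probability at most $1/4$ (Theorem~\ref{thm:alg}).
\end{itemize}

The task is to detect trajectories trapped in $\{L^1p=0\}$. Instead of
differentiating many times at such a trajectory, we magnify
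$L^1p,\dots,L^{n-1}p$ at nearby complex points. Near a trapped trajectory the
magnified functions supply coordinates in which the flow has bounded speed,
and this can be tested at a single generic point.

\medskip
\noindent{\bf Related Work.}
Ideal chains are also used by Gerbet and R\"obenack \cite{GR} to automate
LaSalle's principle, and by Menini, Possieri and Tornamb\`e \cite{MPT} to
compute largest invariant sets. Liu and Fitzsimmons \cite{LF} encode
LaSalle's condition for SMT solvers by Lie derivatives up to a chosen order,
which gives a sufficient condition for each order. Asymptotic stability
itself is undecidable \cite{SLL}, as is Lyapunov stability \cite{Korda}. As
in \cite{LZZ}, completeness here means that no RLF in the template is missed.

Novikov and Yakovenko \cite{NY} gave a doubly exponential bound on the length
of the ideal chain. A better constraint results from the multiplicity
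estimates of Gabrielov \cite{Gab} and Binyamini \cite{Bin}. By the latter, a
polynomial of degree $a$ vanishes on a non-constant trajectory of a vector
field of degree $b$ either identically or to order at most
$2^{n+1}(a+(n-1)b)^n$. Hence $N$ can be replaced by $(nd)^{O(n)}$. The
resulting formula has exponential size, and the standard bound for quantifier
elimination (QE) on it is $\beta^{O(1)}(nd)^{O(n^2(t+1))}$. We reduce the
order to $n$, the size to a polynomial and, with randomization, the $n^2$ in
the exponent to $n$. We know of no earlier exact encoding with polynomial
size and boundedly many quantifier alternations.

Several of our tools are borrowed. The idea that about $n$ Lie derivatives
suffice after a deformation appears in Gabrielov's formula for the
multiplicity as a sum of Euler characteristics \cite{Gab}; see also the
deformation arguments in \cite{Bin,Bin2}. We use a different deformation, the
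one to the normal cone \cite[Ch.~5]{Fulton}, with a transcendence degree
argument familiar from differential algebra. Our map $\Theta$ is a variant of
the endpoint map of Morse theory \cite[\S6]{Milnor}. The handling of generic
and infinitesimal quantifiers, including majority voting over generic points,
follows Koiran \cite{Koiran} and B\"urgisser and Cucker \cite{BC}.

\medskip
\noindent{\bf Structure:}
Section~\ref{sec:found} collects the background. Section~\ref{sec:test}
proves a criterion for trapped trajectories. Section~\ref{sec:main} derives
the main result, the complexity classification and an algorithm.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:concl}
concludes.

\section{Theoretical Foundations}\label{sec:found}

This section fixes the notation and states the known results that we use.

\subsection{Dynamical Systems and RLFs}

Consider a PDS $\dot\xx=\fb(\xx)$ with $\fb\in\R[\xx]^n$ and $n\geq2$. We
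write $Lg=\sum_i f_i\,\partial g/\partial x_i$ for the Lie derivative, $L^j$
for its iterates, and $\ball$ for the open ball of radius $r$ in $\R^n$.

\begin{definition}[RLF, \cite{LZZ}]
A polynomial $V$ is an \emph{RLF} in $\ball$ if $V(\mathbf0)=0$ and, at every
$\xx\in\ball\setminus\{\mathbf0\}$, we have $V(\xx)>0$ and the sequence
$LV(\xx),L^2V(\xx),\dots$ has a first non-zero term, which is negative. If
that term is always $LV(\xx)$, then $V$ is a \emph{classical} Lyapunov
function.
\end{definition}

If $\fb(\mathbf0)=\mathbf0$ and an RLF exists, the origin is asymptotically
stable \cite{LZZ}.

We also let the system evolve, in real time, on $\C^n$. For $g\in\R[\xx]$
define the \emph{trapped set}
\[
W_g\define\{\yy\in\C^n\mid L^jg(\yy)=0\text{ for all }j\geq0\}.
\]
By analyticity, $\yy\in W_g$ if and only if $g$ vanishes along the trajectory
through $\yy$ on some, or equivalently every, time interval. So $W_g$ is a
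union of trajectories, and its isolated points are equilibria.

\subsection{Real Algebraic Geometry}

We use the following facts on semialgebraic sets and maps \cite{vdD}.
Witnesses of an existential formula can be chosen semialgebraically. A map on
an open set is $C^1$ outside a closed subset of smaller dimension. Images do
not raise dimension. If all fibres of a surjection have dimension $j$, the
dimensions of its source and target differ by $j$. A subset of $\R^m$ with
empty interior has dimension less than $m$ and lies in the zero set of a
non-zero polynomial. A property holds for \emph{generic} $\theta\in\R^m$ if
it holds outside such a zero set.

\begin{theorem}[QE, {\cite[Thm.~14.16]{BPR}}]\label{thm:qe}
Consider prenex formulas with a bounded number of quantifier blocks, and let
$k$ be the product of the block sizes. Suppose there are $\ell\geq1$ free
variables and $\sigma$ real polynomials of degree at most $\Delta\geq2$. Then
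there is an equivalent quantifier-free formula whose polynomials have degree
$\Delta^{O(k)}$. For integer coefficients of at most $\beta$ bits, it can be
computed in time $\beta^{O(1)}(\sigma\Delta)^{O(k\ell)}$.
\end{theorem}

The classes $\forall\R$ and $\exists\forall\R$ consist of the problems that
reduce in polynomial time to the truth of real sentences with the indicated
prefix.

\begin{theorem}[{\cite[Prop.~2.6]{SS}}, complemented]\label{thm:ss}
For integer polynomials $q$ of degree at most $9$, given as sums of
monomials, deciding $\forall\xx.\,q(\xx)\geq0$ is $\forall\R$-complete, and
deciding $\exists\uu\forall\xx.\,q(\uu,\xx)\geq0$ is
$\exists\forall\R$-complete.
\end{theorem}

Following \cite{BC}, we abbreviate ``for all sufficiently small $\eps>0$'' by
\[
\Hq\eps.\,\varphi\ \define\ \exists\delta>0\ \forall\eps\in(0,\delta).\,\varphi .
\]
A semialgebraic subset of $\R$ is a finite union of points and intervals, so
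$\Hq$ commutes with all Boolean connectives.

\begin{lemma}\label{lem:box}
Let $S\subseteq\R^m\times\R$ be semialgebraic and let $w$ be a semialgebraic
map on $S$. Suppose that $\Hq\eps.\,(\theta,\eps)\in S$ for all $\theta$ in
some open ball. Then there are an open ball $B$ and $\delta>0$ such that
$B\times(0,\delta)\subseteq S$ and $w$ is $C^1$ on $B\times(0,\delta)$.
\end{lemma}
\begin{proof}
A non-zero polynomial has the form
$\eps^j(q_0(\theta)+\eps q_1(\theta,\eps))$ with $q_0\neq0$. Hence any ball
contains a ball $B$ such that the polynomial has no zero on
$B\times(0,\delta)$ for some $\delta>0$. Apply this to the product of the
non-zero polynomials defining $S$. Membership in $S$ is then constant on the
connected set $B\times(0,\delta)$, and by assumption it holds. Apply it again
to a non-zero polynomial vanishing where $w$ is not $C^1$.
\end{proof}

\begin{lemma}\label{lem:merge}
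Every non-zero $q\in\R[v_1,\dots,v_j]$ satisfies
$\Hq v_1\cdots\Hq v_j.\,q\neq0$. If $\varphi(v_1,\dots,v_j)$ is
quantifier-free and its polynomials have degree less than an integer $K$,
then
\[
\Hq v_1\cdots\Hq v_j.\,\varphi
\iff \Hq\eps.\,\varphi(\eps,\eps^K,\dots,\eps^{K^{j-1}}).
\]
\end{lemma}
\begin{proof}
Let $c\,\vv^\alpha$ be the term of $q$ for which $(\alpha_j,\dots,\alpha_1)$
is lexicographically least. By induction on $j$, applied to the coefficient
of the lowest power of $v_j$, we have $\Hq v_1\cdots\Hq v_j.\,cq>0$. If
$\deg q<K$, the same term is the only one minimizing
$\sum_i\alpha_iK^{i-1}$. Thus each polynomial of $\varphi$ receives the same
sign on both sides.
\end{proof}

\subsection{Polynomial Ideals and Complex Varieties}

Besides basic dimension theory and normalization, we need two classical
theorems.

\begin{theorem}[Seidenberg \cite{Sei}]\label{thm:sei}
Let $L$ be a derivation of a Noetherian ring containing $\mathbb Q$, and let
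$I$ be an ideal with $L(I)\subseteq I$. Then $L(P)\subseteq P$ for every
minimal prime $P$ over $I$.
\end{theorem}

\begin{theorem}[Whitney \cite{Whi}]\label{thm:whi}
Let $\Sigma$ be an irreducible complex affine variety of dimension $n$, and
let $\zeta\in\Sigma$. The set $T_\zeta$ of all limits of $c_i(\zeta_i-\zeta)$,
with $c_i>0$, $\zeta_i\in\Sigma$ and $\zeta_i\to\zeta$, is a complex
algebraic cone of dimension $n$.
\end{theorem}

\section{A Criterion for Trapped Trajectories}\label{sec:test}

Fix $g,\omega\in\R[\xx]$, and put $W=W_g$ and
$\Omega=\{\xx\in\R^n\mid\omega(\xx)>0\}$. We want to know whether $W$ meets
$\Omega$. Let
\[
G\define(g,Lg,\dots,L^{n-2}g):\ \C^n\to\C^{n-1}.
\]
We identify $\C^j$ with $\R^{2j}$. Gradients, transposes and orthogonality
refer to the real inner product, and $D$ denotes the derivative. Put
$m=4n-2$, so that $\C^n\times\C^{n-1}=\R^m$.

Given positive numbers $\eps_1,\dots,\eps_5$, define on
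$O=\{\yy\in\C^n\mid\omega(\mathrm{Re}\,\yy)>0\}$ the function
\[
\psi(\yy)\define\|\yy\|^2+\frac1{\omega(\mathrm{Re}\,\yy)}
+\frac{\|\mathrm{Im}\,\yy\|^2}{\eps_2}.
\]
Its sublevel sets are compact. Define $\Theta:O\times\C^{n-1}\to\R^m$ by
\[
\Theta(\yy,\lambda)\define
\Big(\frac{\nabla\psi(\yy)}{\eps_3}+\frac{DG(\yy)^{T}\lambda}{\eps_5},\
\frac{G(\yy)}{\eps_5}-\lambda\Big).
\]

\begin{definition}[Trapping Test]\label{def:test}
For $\theta\in\R^m$, the formula $\chi(\theta,\eps_1,\dots,\eps_5)$ states
that all $\eps_i$ are positive and that there exist $\yy\in O$ and
$\lambda,\mu\in\C^{n-1}$ with
\begin{gather}
\psi(\yy)\leq1/\eps_1,\qquad \|G(\yy)\|\leq\eps_5/\eps_4,\label{eq:t1}\\
\Theta(\yy,\lambda)=\theta,\label{eq:t2}\\
\|D\Theta(\yy,\lambda)\,(\fb(\yy),\mu)\|\leq1/\eps_4.\label{eq:t3}
\end{gather}
The \emph{trapping test} is
$\Xi(\theta)\define\Hq\eps_1\Hq\eps_2\Hq\eps_3\Hq\eps_4\Hq\eps_5.\,\chi$.
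\end{definition}

The derivatives of $G$ and $DG^T\lambda$ along $\fb$ are $LG$ and
$D(LG)^T\lambda-D\fb^TDG^T\lambda$. So $g$ enters the test only through
$g,Lg,\dots,L^{n-1}g$ and their gradients.

\begin{theorem}[Soundness]\label{thm:sound}
If $\Xi(\theta)$ holds for all $\theta$ in some open ball, then
$W\cap\Omega\neq\emptyset$.
\end{theorem}
\begin{proof}
We remove the five quantifiers from left to right by Lemma~\ref{lem:box}.
After the first application fix $\eps_1$. The second gives a threshold
$\delta_2$; take any $\eps_2\in(0,\delta_2)$. After the next two fix $\eps_3$
and $\eps_4$. The last gives a ball $B$ of radius $\rho$ and a $\delta>0$
such that $\chi$ holds for $(\theta,\eps_5)\in B\times(0,\delta)$, with
witnesses $\yy,\lambda,\mu$ that are $C^1$ in $(\theta,\eps_5)$.

Fix $\eps_5<\delta$ and put $w(\theta)=(\yy(\theta),\lambda(\theta))$. By
(\ref{eq:t2}), $\Theta\circ w$ is the identity on $B$. Hence the $m\times m$
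matrices $D\Theta(w(\theta))$ and $Dw(\theta)$ are inverse to each other. The
vector field
\[
\eta(\theta)=D\Theta(w(\theta))\,\big(\fb(\yy(\theta)),\mu(\theta)\big)
\]
is continuous on $B$, and $\|\eta\|\leq1/\eps_4$ by (\ref{eq:t3}). By Peano's
theorem it has an integral curve $\theta(\tau)$ that starts at the centre of
$B$ and is defined on $[0,T]$, where $T=\eps_4\rho/2$. Along this curve
\[
\frac{\mathrm d}{\mathrm d\tau}w(\theta(\tau))=Dw\cdot\eta=(\fb(\yy),\mu).
\]
Thus $\yy(\theta(\tau))$ is a trajectory of $\fb$. By (\ref{eq:t1}) it stays
in the compact set $\{\psi\leq1/\eps_1\}$ and satisfies
$|g|\leq\eps_5/\eps_4$.

The time $T$ does not depend on $\eps_5$. Letting $\eps_5\to0$, the
Arzel\`a--Ascoli theorem gives a trajectory on $[0,T]$ in the same compact
set along which $g=0$. So $W\cap\{\psi\leq1/\eps_1\}$ is non-empty for every
$\eps_2<\delta_2$. These compact sets decrease as $\eps_2\to0$, so they have
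a common point. That point is real and lies in $\Omega$.
\end{proof}

The converse rests on the next theorem, which explains why so few Lie
derivatives are enough.

\begin{theorem}[Order Theorem]\label{thm:order}
Let $W_0$ be an irreducible component of $W$ of positive dimension. There are
an irreducible variety $\Sigma\subseteq\C^n\times\C^{n-1}$ of dimension $n$
and a non-empty smooth Zariski open subset $\Sigma^\circ\subseteq\Sigma$ with
the following properties.
\begin{enumerate}
\item[(a)] The projection of $\Sigma$ to $\C^n$ is a dense subset of $W_0$ in
the Euclidean topology.
\item[(b)] For each $\zeta\in\Sigma^\circ$ there are an integer $k\geq1$ and
holomorphic maps $J=(\yy,\zz)$ into $\C^n\times\C^{n-1}$ and $\xi$ into
$\C^n$, defined for $(s,h)$ near $0$ in $\C\times\C^n$, such that
\begin{equation}\label{eq:chart}
G(\yy)=s^k\zz,\qquad (D_h\yy)\,\xi=\fb(\yy).
\end{equation}
Moreover $J(0,0)=\zeta$, the derivative $D_hJ$ has complex rank $n$, and
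$J(0,\cdot)$ is injective with values in $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: an invariant prime.}
Let $I\subseteq\C[\yy]$ be the ideal generated by all $L^jg$. With a new
variable $e$, put $z_j=L^jg/e$ and
\[
A=\C[\yy,e,z_0,z_1,\dots]\subseteq\C[\yy,e,e^{-1}].
\]
By the Hilbert basis theorem, $A$ is a finitely generated domain, and its
dimension is $n+1$. Extend $L$ by $Le=0$. Then $Lz_j=z_{j+1}$, so $L$
preserves $A$ and $eA$.

Grade $A$ by the exponent of $e$. Its part of degree $-1$ is $Ie^{-1}$, so
$eA\cap\C[\yy]=I$. Thus $\C[\yy]/I$ is a subring of $A/eA$. Every minimal
prime of a subring is the contraction of a minimal prime of the larger ring.
Hence there is a minimal prime $P$ over $eA$ such that $P\cap\C[\yy]$ is the
ideal of $W_0$. Krull's principal ideal theorem gives $\dim A/P=n$, and
Theorem~\ref{thm:sei} gives $L(P)\subseteq P$.

\emph{Step 2: counting transcendence degree.}
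By Step 1, $L$ acts on the fraction field $F$ of $A/P$, which has
transcendence degree $n$ over $\C$. Let $F_j\subseteq F$ be generated over
$\C$ by the images of $\yy,z_0,\dots,z_{j-1}$. Then
$L(F_j)\subseteq F_{j+1}$. The field $F_0$ is the function field of $W_0$, so
its transcendence degree is at least $1$.

Suppose that $z_j$ is algebraic over $F_j$. Applying $L$ to its minimal
equation shows that $z_{j+1}\in F_{j+1}$. Then $F_{j+1}$ is closed under $L$,
and so $F_{j+1}=F$. Therefore either $F_{n-1}=F$, or each of
$z_0,\dots,z_{n-2}$ raises the transcendence degree by one. In both cases
$F_{n-1}$ has transcendence degree $n$.

\emph{Step 3: the variety $\Sigma$.}
Let $X$ be the normalization of the affine variety with coordinate ring $A$.
Normalization is finite and surjective, so some irreducible hypersurface
$E\subseteq X$ maps onto the zero set of $P$. Let
$J=(\yy,z_0,\dots,z_{n-2})$, a regular map on $X$, and let $\Sigma$ be the
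Zariski closure of $J(E)$. By Step 2, $\dim\Sigma=n$. The set $\yy(E)$ is
constructible and Zariski dense in $W_0$, which gives (a).

\emph{Step 4: local coordinates.}
A normal variety is smooth outside codimension two. Hence there is a
non-empty Zariski open $E^\circ\subseteq E$ on which $X$ and $E$ are smooth,
$J|_E$ is an immersion, and no other component of $\{e=0\}$ is met. Choose a
non-empty smooth Zariski open $\Sigma^\circ\subseteq\Sigma$ contained in
$J(E^\circ)$.

Let $\zeta=J(q)$ with $q\in E^\circ$. Near $q$, the function $e$ is a unit
times $s^k$, where $s$ is a local coordinate defining $E$. Absorbing a $k$-th
root of the unit into $s$, we get $e=s^k$. Choose $n$ components
$h_1,\dots,h_n$ of $J-\zeta$ whose differentials on $E$ are independent at
$q$. Then $(s,h)$ are holomorphic coordinates on $X$ near $q$. On a small
neighbourhood, the assertions about $J$ and the first identity in
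(\ref{eq:chart}) hold.

Since $A[1/e]=\C[\yy,e,e^{-1}]$, the part $\{e\neq0\}$ of $X$ is
$\C^n\times(\C\setminus\{0\})$, and there $L$ is the vector field
$(\fb(\yy),0)$. In the new coordinates $Ls=0$, because $Le=0$. The functions
$\xi_i=Lh_i$ belong to $A$, so they are holomorphic also at $s=0$. The chain
rule gives $(D_h\yy)\xi=\fb(\yy)$ for $s\neq0$, and continuity gives it for
$s=0$.
\end{proof}

The test has no access to $\Sigma^\circ$. The next lemma lets us reach this
set by minimizing a generic function. It is the reason for working with
complex points.

\begin{lemma}\label{lem:min}
Let $\Sigma,\Sigma^\circ$ be as above, and let $\Phi$ be a smooth
semialgebraic function on an open semialgebraic set $U\subseteq\R^m$. For
generic $\theta$, every local minimizer of
$\Phi_\theta=\Phi-\langle\theta,\cdot\rangle$ on $\Sigma\cap U$ is strict and
lies in $\Sigma^\circ$.
\end{lemma}
\begin{proof}
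At a local minimizer $\zeta$ we have
$\langle\nabla\Phi(\zeta)-\theta,v\rangle\geq0$ for all $v\in T_\zeta$. By
Theorem~\ref{thm:whi}, $T_\zeta=-T_\zeta$, so
$\theta-\nabla\Phi(\zeta)\in T_\zeta^\perp$. By the same theorem,
$\dim_\R T_\zeta^\perp\leq m-2n$ at every point of $\Sigma$. Hence the
semialgebraic set
\[
\{(\zeta,\nu)\mid\zeta\in\Sigma\cap U,\ \nu\in T_\zeta^\perp\}
\]
has dimension at most $m$, and its part over $\Sigma\setminus\Sigma^\circ$
has dimension at most $m-2$. For generic $\theta$, the fibre over $\theta$ of
$(\zeta,\nu)\mapsto\nabla\Phi(\zeta)+\nu$ is therefore finite and avoids that
part. So there are finitely many local minimizers, all in $\Sigma^\circ$.
They are strict, since a non-strict local minimizer is a limit of other local
minimizers.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\Omega$ contains a non-isolated point of $W$, then $\Xi(\theta)$ holds
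for generic $\theta$.
\end{theorem}
\begin{proof}
Let $\xx_0$ be such a point. Apply Theorem~\ref{thm:order} to a component
$W_0$ of positive dimension through $\xx_0$. On $U=O\times\C^{n-1}$ put
\[
\Phi(\yy,\zz)=\psi(\yy)/\eps_3+\|\zz\|^2/2 .
\]

\emph{Step 1: the choice of $\theta$.}
The triples $(\theta,\eps_2,\eps_3)$ for which the conclusion of
Lemma~\ref{lem:min} fails form a semialgebraic set. Its fibres over
$(\eps_2,\eps_3)$ have dimension less than $m$, so it lies in the zero set of
a non-zero polynomial $q$. For generic $\theta$, the polynomial
$q(\theta,\cdot,\cdot)$ is non-zero. Fix such a $\theta=(a,b)$. By
Lemma~\ref{lem:merge}, $\Hq\eps_2\Hq\eps_3.\,q\neq0$.

\emph{Step 2: a minimizer on $\Sigma$.}
The number $\psi(\xx_0)$ does not depend on $\eps_2$. Take any $\eps_1$ with
$1/\eps_1>\psi(\xx_0)+2$, and then any sufficiently small $\eps_2$. By
Theorem~\ref{thm:order}(a), some $(\yy_1,\zz_1)\in\Sigma\cap U$ has
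$\psi(\yy_1)<\psi(\xx_0)+1$. Since $\|\yy\|\leq1+\psi(\yy)$,
\begin{align*}
\eps_3\Phi_\theta(\yy,\zz)\geq{}&(1-\eps_3\|a\|)\,\psi(\yy)
+\eps_3\|\zz-b\|^2/2\\
&-\eps_3\big(\|a\|+\|b\|^2/2\big).
\end{align*}
So for small $\eps_3$ the sublevel sets of $\Phi_\theta$ are compact, and
$\Phi_\theta$ attains its minimum on $\Sigma\cap U$ at some
$\zeta=(\yy_*,\zz_*)$. As $\eps_3\to0$ we have
$\eps_3\Phi_\theta(\yy_1,\zz_1)\to\psi(\yy_1)$. The same inequality therefore
gives $\psi(\yy_*)<1/\eps_1$ for all small $\eps_3$. Fix any sufficiently
small $\eps_3$. By Step 1, $\zeta$ is a strict local minimizer and lies in
$\Sigma^\circ$.

\emph{Step 3: moving off $\Sigma$.}
Take $k,J,\xi$ from Theorem~\ref{thm:order}(b). Choose a small closed ball
$B$ about $0$ in $\C^n$ and a small $s_0>0$ such that
$\Phi_\theta(J(0,h))>\Phi_\theta(\zeta)$ for $h\in\partial B$, and such that
$\yy(s,h)\in O$ and $\psi(\yy(s,h))<1/\eps_1$ on $[0,s_0]\times B$. For all
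small $s>0$, the function $\Phi_\theta(J(s,\cdot))$ attains its minimum over
$B$ at an interior point $h_s$.

Put $\eps_5=s^k$. By (\ref{eq:chart}), $J(s,\cdot)$ is an immersion into the
graph of $G/\eps_5$. The dimensions agree, so the image of $D_hJ$ is the
tangent space of this graph. The normal vectors of the graph are exactly
\begin{equation}\label{eq:normal}
\big(DG(\yy)^T\lambda/\eps_5,\ -\lambda\big),\qquad\lambda\in\C^{n-1}.
\end{equation}
Since $h_s$ is a critical point, $\nu_s=\theta-\nabla\Phi(J(s,h_s))$ is a
normal vector at $J(s,h_s)$. It is bounded independently of $s$.

\emph{Step 4: bounded speed.}
Let $\Pi(s,h)$ be the orthogonal projection onto the orthogonal complement of
the image of $D_hJ(s,h)$. The rank of $D_hJ$ is constant, so $\Pi$ is smooth
on $[0,s_0]\times B$, including $s=0$. For fixed $s>0$, write the normal
vector $\Pi(s,h)\nu_s$ in the form (\ref{eq:normal}). This defines a smooth
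function $\lambda(h)$, and the definition of $\Theta$ gives
\begin{equation}\label{eq:key}
\Theta(\yy(s,h),\lambda(h))=\nabla\Phi(J(s,h))+\Pi(s,h)\nu_s .
\end{equation}
At $h=h_s$ the right side equals $\theta$, so (\ref{eq:t2}) holds there.

Differentiate (\ref{eq:key}) with respect to $h$ at $h_s$, in the direction
$\xi(s,h_s)$. By (\ref{eq:chart}), the left side gives
$D\Theta(\yy,\lambda)(\fb(\yy),\mu)$ with $\mu=(D\lambda)\xi$. The derivative
of the right side has norm at most a constant $C$ independent of $s$. Indeed,
$\nabla\Phi\circ J$, $\Pi$ and $\xi$ are smooth on the compact set
$[0,s_0]\times B$, and $\nu_s$ is bounded. Enlarging $C$, we also have
$\|G(\yy)\|=\eps_5\|\zz\|\leq C\eps_5$. Thus (\ref{eq:t1})--(\ref{eq:t3})
hold for every $\eps_4\leq1/C$ and all small $\eps_5$. This proves
$\Xi(\theta)$.
\end{proof}

\section{Discovering RLFs with Short Constraints}\label{sec:main}

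Let $p(\uu,\xx)$ be a template with parameters $\uu\in\R^t$, and write
$p_\uu$ for its instances. The vector field may also depend polynomially on
$\uu$. Let $d\geq1$ bound the total degrees of $p$ and $\fb$. By
\emph{rational input} we mean polynomials given by division-free arithmetic
circuits with rational constants. Lists of monomials are a special case.

\subsection{A Sound and Complete Constraint of Polynomial Size}

From now on, $\chi$ and $\Xi$ are the formulas of Definition~\ref{def:test}
for
\[
g=Lp,\qquad\omega=\|\xx\|^2(r^2-\|\xx\|^2).
\]
They have the additional free variables $(\uu,r)$, and the only Lie
derivatives of $p$ in them are $L^1p,\dots,L^np$. We list the other $4n+3$
arguments of $\chi$ in the order
$\theta_1,\dots,\theta_m,\eps_1,\dots,\eps_5$. Let
\begin{align*}
\phi^0\define{}&r>0\ \wedge\ p(\uu,\mathbf0)=0\ \wedge\\
&\forall\xx.\,(\omega>0\rightarrow p>0\wedge Lp\leq0\wedge\fb\neq\mathbf0).
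\end{align*}

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $n\geq2$,
and let $K\geq(nd)^{cn}$ be an integer. For all $\uu\in\R^t$ and $r>0$, the
following are equivalent:
\begin{enumerate}
\item[(a)] $p_\uu$ is an RLF in $\ball$;
\item[(b)] $\phi^0\wedge\neg\Xi(\theta)$ holds for generic $\theta$;
\item[(c)] $\phi^0\wedge\Hq\eps.\,
\neg\chi(\eps,\eps^K,\eps^{K^2},\dots,\eps^{K^{4n+2}})$ holds.
\end{enumerate}
If they fail, then $\phi^0\wedge\neg\Xi(\theta)$ is false for generic
$\theta$.

Moreover, from rational input $p,\fb$ one can compute in deterministic
polynomial time a quantifier-free formula $\Psi$, with polynomials of degree
at most two, such that (a) is equivalent to
\begin{equation}\label{eq:final}
\exists\delta>0\ \forall\vv.\ \Psi(\uu,r,\delta,\vv).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: (a) holds if and only if $\phi^0$ holds and
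$W\cap\Omega=\emptyset$.}
Here $\Omega$ is the punctured ball. All Lie derivatives of positive order
vanish at an equilibrium, so an RLF satisfies both conditions. Conversely,
assume both and let $\xx\in\Omega$. Since $\xx\notin W$, there is a least
$j\geq1$ with $L^jp_\uu(\xx)\neq0$. Along the trajectory from $\xx$,
\[
Lp_\uu(\xx(\tau))=L^jp_\uu(\xx)\,\frac{\tau^{j-1}}{(j-1)!}+O(\tau^j).
\]
The left side is non-positive for small $\tau>0$, so $L^jp_\uu(\xx)<0$.

\emph{Step 2: the generic value of $\Xi$.}
If $\phi^0$ fails, then (a), (b) and (c) all fail, so assume $\phi^0$. If
$W\cap\Omega=\emptyset$, then $\{\theta\mid\Xi(\theta)\}$ has empty interior
by Theorem~\ref{thm:sound}, so $\Xi$ is generically false. Otherwise take a
point of $W\cap\Omega$. By $\phi^0$ it is not an equilibrium, so it is not
isolated in $W$. By Theorem~\ref{thm:complete}, $\Xi$ is generically true.
This proves that (a) and (b) are equivalent, together with the assertion
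about failure.

\emph{Step 3: one infinitesimal.}
By the first part of Lemma~\ref{lem:merge}, the generic truth value of $\Xi$
is the value of
\[
\Hq\theta_1\cdots\Hq\theta_m\Hq\eps_1\cdots\Hq\eps_5.\,\chi .
\]
After we square the norms and clear the positive denominators, $\chi$ has
$O(n)$ polynomials of degree $O(nd)$ and one block of $6n-4$ quantified real
variables. By Theorem~\ref{thm:qe}, for fixed $(\uu,r)$ it has a
quantifier-free equivalent of degree less than $(nd)^{cn}$, with $c$
absolute. The second part of Lemma~\ref{lem:merge} shows that (b) and (c) are
equivalent.

\emph{Step 4: size.}
We obtain circuits for the Lie derivatives by the usual Taylor arithmetic.
Run $n$ Picard iterations $Y\mapsto\xx+\int_0^\tau\fb(Y)$ modulo
$\tau^{n+1}$, starting from $Y=\xx$. For $j\leq n$, the polynomial $L^jp$ is
$j!$ times the coefficient of $\tau^j$ in $p(\uu,Y)$. Each operation on
truncated series costs $O(n^2)$ gates. Separating real and imaginary parts,
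and taking all first and second partial derivatives gate by gate, also
increases the size only polynomially. So the expressions in $\phi^0$ and
$\chi$, with denominators cleared, have circuits of polynomial size.

An input of size $S$ has degree at most $2^S$. We may therefore take
$K=2^\kappa$ with $\kappa$ polynomial in $S$. The powers of $\eps$ in (c) are
then computed by $(4n+2)\kappa$ squarings.

Both $\phi^0$ and $\neg\chi$ are universal formulas. Expanding $\Hq$ thus
puts (c) in the form $\exists\delta>0\,\forall(\cdots)$. Finally, introduce a
universally quantified variable for each gate, and put the defining equations
of the gates in the premise of an implication. This yields (\ref{eq:final}).
\end{proof}

\noindent\textbf{Remark.}
The shape of $\omega$ played no role. For example, $\omega=\|\xx\|^2$ gives
the same theorem for RLFs in all of $\R^n$.

\subsection{The Complexity of Checking and Finding RLFs}

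\begin{theorem}\label{thm:complexity}
For rational input, with the dimension $n\geq2$ part of the input:
\begin{enumerate}
\item[(a)] Deciding whether a polynomial is an RLF in $\ball$ for a given
rational $r>0$ is $\forall\R$-complete. So is deciding whether it is an RLF
in $\ball$ for some $r>0$.
\item[(b)] Deciding whether some real instance of a template is an RLF in
$\ball$ for some $r>0$ is $\exists\forall\R$-complete.
\end{enumerate}
The same statements hold for classical Lyapunov functions.
\end{theorem}
\begin{proof}
\emph{Membership.}
For (b), prefix (\ref{eq:final}) by $\exists\uu\,\exists r>0$.

For (a), we use the following observation. Take a formula of size $S$ with
one free variable, quadratic integer polynomials and boundedly many
quantifier blocks. By Theorem~\ref{thm:qe}, it is equivalent to a combination
of sign conditions on univariate integer polynomials with coefficients of
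$2^{S^{O(1)}}$ bits. By Cauchy's root bound, its truth value is constant on
$(0,2^{-2^M}]$ for a suitable $M=S^{O(1)}$. The number $2^{-2^M}$ is defined
by $M$ squarings.

An RLF in a ball is an RLF in every smaller ball. So if $r$ is not given, the
observation lets us replace $\exists r>0$ by one such small value. Likewise,
if $\forall\vv.\,\Psi$ holds for some $\delta>0$, then by construction it
holds for all smaller $\delta>0$. We can therefore replace $\delta$ by a
second such value. A universal sentence of polynomial size remains.

For classical functions the defining condition is already universal, and the
same arguments apply.

\emph{Hardness.}
Let $q(\uu,\xx)$ be as in Theorem~\ref{thm:ss}. On the state space with
coordinates $\tilde\xx=(x_0,\xx)$, take $\fb=-\tilde\xx$ and
\[
Q=x_0^{10}\,q(\uu,\xx/x_0),\qquad p=Q+\|\tilde\xx\|^{12}.
\]
The polynomial $Q$ is homogeneous of degree $10$ in $\tilde\xx$. If
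$q(\uu,\cdot)\geq0$, then $Q\geq0$ and $Lp=-10Q-12\|\tilde\xx\|^{12}$. So
$p_\uu$ is a classical Lyapunov function, and hence an RLF, in every ball.
Otherwise $Q$ is negative on a ray, and $p_\uu$ takes negative values
arbitrarily close to the origin. This proves hardness in (b), and in (a) when
there are no parameters.
\end{proof}

\subsection{Algorithm}

The high powers in Theorem~\ref{thm:main}(c) are cheap to write down but
costly for QE. To compute the set of RLFs it is better to use
Theorem~\ref{thm:main}(b) with random $\theta$, since $\Xi$ has only $O(n)$
variables. One $\theta$ may be wrong for some parameter values, so
Algorithm~\ref{alg} takes a majority. The number $M$, a polynomial in $n$,
$t$ and $\log d$, is fixed in the proof below.

\begin{algorithm}[ht]
\caption{RLF Generation by Trapping Tests}\label{alg}
\KwIn{$\fb$ and $p$ as lists of monomials, with total degree at most $d$ and
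integer coefficients of at most $\beta$ bits}
\KwOut{a quantifier-free formula in $(\uu,r)$}
$\ell:=t+1$\;
compute $L^1p,\dots,L^np$ and form $\phi^0$ and $\Xi$\;
\For{$i:=1$ \KwTo $2\ell+1$}{
draw $\theta^i$ uniformly from $\{1,\dots,2^M\}^m$\;
$R_i:=\mathrm{QE}(\phi^0)\wedge\neg\,\mathrm{QE}(\Xi(\theta^i))$\;}
\Return the majority of $R_1,\dots,R_{2\ell+1}$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
For $n\geq2$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[1)] \emph{Correctness.} With probability at least $3/4$, its output
defines exactly the set of all $(\uu,r)$ such that $r>0$ and $p_\uu$ is an
RLF in $\ball$.
\item[2)] \emph{Running time.} It stops within time
$\beta^{O(1)}(nd)^{O(n(t+1))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Call $\theta$ \emph{wrong} for $(\uu,r)\in\R^\ell$ if
$\phi^0\wedge\neg\Xi(\theta)$ misclassifies $(\uu,r)$. By
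Theorem~\ref{thm:main}, the wrong $\theta$ for each $(\uu,r)$ form a set of
dimension at most $m-1$. Let $Z\subseteq\R^{m(\ell+1)}$ consist of the
$(\ell+1)$-tuples whose members are all wrong for one common $(\uu,r)$. Then
\[
\dim Z\leq\ell+(\ell+1)(m-1)<m(\ell+1).
\]

We can define $Z$ using $\Xi$ and Theorem~\ref{thm:main}(c), with extra
variables for the squarings. This definition has boundedly many quantifier
blocks and degree $O(nd)$. Its numbers of variables and of polynomials are
polynomial in $n$, $t$ and $\log d$. Apply Theorem~\ref{thm:qe} and multiply
the non-zero polynomials of the result. The bound of \cite[Thm.~14.16]{BPR}
on their number is singly exponential and independent of the coefficients.
So the product has degree at most $2^{M_0}$, with $M_0$ polynomial in $n$,
$t$ and $\log d$. It vanishes on $Z$, because $Z$ has empty interior.

Take $M=M_0+2\ell+3$. By the Schwartz--Zippel lemma, the probability that
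some $\ell+1$ of the $\theta^i$, in their given order, form a point of $Z$ is
at most $2^{2\ell+1}2^{M_0-M}=1/4$. Outside this event, at most $\ell$ of the
$\theta^i$ are wrong for each $(\uu,r)$. The majority is then correct
everywhere.

2) Expanding the polynomials takes time $\beta^{O(1)}(nd)^{O(n+t)}$. The
formula $\Xi(\theta^i)$ has ten blocks of size one, one block of size $6n-4$,
$\ell$ free variables, and $O(n)$ polynomials of degree $O(nd)$.
Theorem~\ref{thm:qe} gives the stated bound for each call, and also for
$\phi^0$. Writing out the majority adds a factor $2^{O(\ell)}$.
\end{proof}

For comparison, Theorem~\ref{thm:qe} gives the bound
$\beta^{O(1)}(2d)^{O(n(t+1))}$ for the classical Lyapunov conditions.

\section{Example}\label{sec:example}

The following family shows that a short constraint can be obtained neither by
truncating the formula of \cite{LZZ} nor by passing to a classical template
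of moderately higher degree. It is built on the standard chain
$x_{i+1}=x_i^2$.

\begin{example}
Let $n=k+1\geq3$, with state $(\xx,y)\in\R^k\times\R$. Put $v_1=1$,
$v_{i+1}=2x_iv_i$ and
\[
a(\xx)=\sum_{i<k}(x_{i+1}-x_i^2)^2+x_k^2 .
\]
Consider the PDS
\begin{equation}\label{eq:ex}
\dot\xx=y\,\vv-a\,\xx,\qquad\dot y=-\langle\xx,\vv\rangle-a\,y,
\end{equation}
which has degree $\max(5,n-1)$ and $O(n^2)$ monomials.

\emph{The function $V=\|\xx\|^2+y^2$ is an RLF in every ball.}
We have $LV=-2aV\leq0$, with equality only when $\xx=\mathbf0$. There
$\dot x_1=y$, so no real trajectory other than the origin is trapped. Step 1
of the proof of Theorem~\ref{thm:main} applies.

\emph{At $(\mathbf0,y)$ with $y\neq0$, the first non-zero Lie derivative of
positive order is $L^{2^{n-1}+1}V$.}
Let $\gamma<\infty$ be the order of vanishing of $a$ along the trajectory
from this point. The identity
\[
L(x_{i+1}-x_i^2)=-a\,(x_{i+1}-2x_i^2)
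\]
shows that $x_{i+1}-x_i^2=O(\tau^{\gamma+1})$. Hence
$a=x_1^{2^k}+O(\tau^{\gamma+1})$. Since $x_1$ has a simple zero,
$\gamma=2^k$. So the formula of \cite{LZZ} rejects $V$ if it is cut off at
any order up to $2^{n-1}$, whereas Theorem~\ref{thm:main} accepts $V$ using
order $n$.

\emph{Every classical polynomial Lyapunov function $U$ of (\ref{eq:ex}) has
degree greater than $2^{n-1}$.}
Let $\fb_0$ be the field (\ref{eq:ex}) without the terms containing $a$. It
is tangent to the surface $x_i=w^{2^{i-1}}$, $1\leq i\leq k$, and it
preserves $V$. In the coordinates $(w,y)$ of this surface, its linear part is
$(y,-w)$. So for small $\rho>0$ its orbit through $(0,\rho)$ is closed, has
period $2\pi+o(1)$, and equals $\rho(\sin\tau,\cos\tau)+O(\rho^2)$.

Let $Q(w,y)$ be the restriction of $LU$ to the surface. There $a=w^{2^k}$, so
on this orbit $Q$ differs from the derivative of $U$ along $\fb_0$ by
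$O(\rho^{2^k+1})$. The integral of $Q$ over one period is therefore
$O(\rho^{2^k+1})$. On the other hand, the lowest non-zero homogeneous part of
$Q$, say of degree $j$, is non-positive. So the integral is
$\rho^j(C+o(1))$ with $C<0$, and $j\geq2^k+1$. Finally,
\[
Q(0,y)=y\,\frac{\partial U}{\partial x_1}(\mathbf0,y)
\]
is a non-zero polynomial of degree at most $\deg U$ that is divisible by
$y^j$. Hence $\deg U\geq2^{n-1}+1$.
\end{example}

Thus RLFs can have exponentially smaller degree than classical Lyapunov
functions, while by Theorem~\ref{thm:complexity} the two kinds of certificate
are equally hard to check.

\section{Conclusions and Future Work}\label{sec:concl}

We have replaced the chain of Lie derivatives in the RLF method by a test
that uses only $n$ of them. The resulting constraint remains sound and
complete for every polynomial template, has polynomial size, and determines
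the exact complexity of checking and finding RLFs.

These are worst-case asymptotic results. The constants in the exponents are
large, and we have not implemented the method. It remains open whether the
running time in Theorem~\ref{thm:alg} can be achieved deterministically, and
whether the trapping test can be made effective in numerical or SMT solvers.

\end{document}
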